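# A Sixth-Root Law for Online Interior-Point Methods with Time-Varying Equality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** An online method for a time-varying conic program can afford only a few iterations between decisions. We determine how well it can track the optimum when the data may jump and neither strong convexity nor nondegeneracy is assumed. Let $V_T$ be the path length of the optimal sets and $\nu$ the barrier parameter. Repeatedly re-solving the problem at one Newton step per round gives dynamic regret and constraint violation of order $\nu^{1/2}V_T$, up to logarithmic factors. We show that one additional projected-gradient step per round reduces this to $\nu^{1/6}V_T$. The exponent $1/6$ is optimal among all randomized algorithms that access the inequality constraints through a barrier and a projection, whereas projection-free algorithms cannot improve on $1/2$. One Newton step and about $\nu^{1/4}$ gradient steps per round give $O(V_T+1)$ with a constant independent of $\nu$ and of the dimension.

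## I. Introduction

Online convex optimization (OCO) with time-varying constraints models decisions that must be made faster than the underlying problem can be solved. In a conic relaxation of optimal power flow, for example, the cones and operating limits are fixed, while the loads change the right-hand side of the balance equations. Performance is measured by the dynamic regret and the constraint violation, and the natural yardstick for both is the path length $V_T$ of the optimal solutions.

Lupien, Shames and Lesage-Landry [1] proposed an interior-point method for this setting that takes two Newton steps per round. Their $O(V_T+1)$ guarantee assumes a uniform bound on the KKT system of the barrier problem, and increments of the data below a threshold derived from that bound. These hypotheses are restrictive because the barrier Hessian is unbounded near the boundary, which the iterates approach. What can a fixed number of steps per round achieve without them?

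A solve from scratch takes about $\sqrt\nu$ Newton steps. At one step per round, its output is $\sqrt\nu$ rounds old on arrival, which costs about $\sqrt\nu\,V_T$. We prove that only the *cube root* of this delay has to be paid, and that the cube root is unavoidable.

*Related work.* Warm starts for interior-point methods are analyzed in [2], [3], and continuous-time tracking in [4]. Harish [5] proves fast re-centering for second-order cone programs when each increment is below a threshold that may shrink with the target accuracy. He leaves the combination of regret and computation bounds for future work. Among first-order methods, Madden, Becker and Dall'Anese [6] obtain optimal tracking for strongly convex problems by restarting an accelerated method on frozen data. Without strong convexity, Simonetto [7] analyzes averaged operators, and Kamijima, Marumo and Takeda [8] obtain an objective gap proportional to the $2/3$ power of the per-round variation. These last bounds are not linear in the variation.

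We borrow frozen-data restarts from [6], the accelerated scheme from [9], telescoping against a moving comparator from [10], and distance-based tuning from [11]. Correcting a slow background solve by cheap updates is familiar in predictive control [12]. Our lower bound uses randomly hidden chains, in the tradition of [13], [14].

Our contributions are as follows.

- We convert any offline solver with a latency of $\tau$ rounds into an online algorithm with regret and violation $O(\tau^{1/3}\log(2T)\,V_T+1)$, using one projection per round (Theorem 1). An interior-point solver gives the factor $\nu^{1/6}$ (Corollary 1).
- We prove a matching lower bound, which determines the minimax error up to a logarithmic factor for every per-round budget (Theorem 2).
- We show that projection-free algorithms, the class sought in [1], must pay the factor $\nu^{1/2}$ (Theorem 3).

## II. Preliminaries

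### A. Definitions

Norms are Euclidean for vectors and spectral for matrices. Let $K\subset\mathbb R^N$ be compact and convex, with nonempty interior and diameter at most $D$. It encodes the generalized inequalities. For $t=0,\dots,T$, consider
$$
\min_x\ c^\top x\quad\text{s.t.}\quad x\in K,\quad Ax=b_t. \tag{1}
$$
Let $p_t$ be the optimal value and $\mathcal X_t$ the optimal set. As in [1], let $d_t$ be the Hausdorff distance between $\mathcal X_t$ and $\mathcal X_{t-1}$, and let $V_T=\sum_{t=1}^Td_t$.

In round $t\ge1$, the algorithm implements $x_t$, observes $b_t$, and then computes. We measure
$$
\mathrm{Vio}(T)=\sum_{t=1}^T\big(\operatorname{dist}(x_t,K)+\|Ax_t-b_t\|\big),\qquad
\mathrm{Err}(T)=\sum_{t=1}^T[c^\top x_t-p_t]^++\mathrm{Vio}(T).
$$
Thus $\mathrm{Err}$ bounds both the dynamic regret and the violation, with no cancellation between rounds.

A *$\nu$-barrier* for $K$, with $\nu\ge1$, is a convex $C^3$ function $\phi$ on $\operatorname{int}K$ that tends to infinity at the boundary and whose derivatives along every line satisfy
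$$
|\phi'''|\le2(\phi'')^{3/2},\qquad(\phi')^2\le\nu\phi''.
$$
A *barrier call* returns the value and derivatives of $\phi$ at a point, or reports that the point is not in $\operatorname{int}K$. A Newton step uses one such call. A *projection call* returns the Euclidean projection $\Pi(w)$ of a point $w$ onto $K$.

We never project onto the feasible set of (1). For a standard-form linear, second-order cone or semidefinite program with a norm bound, $K$ is a cone intersected with a centered ball. Then $\Pi$ is the usual cone projection followed by a rescaling.

We also use the penalized gap
$$
g_t(x)=c^\top x-p_t+2\|Ax-b_t\|,
$$
and we set $\delta=D/T$ and $\ell=1+\lfloor\log_2T\rfloor$.

### B. Assumptions

1. Each problem (1) is feasible and has a Lagrange multiplier of norm at most $1$ for its equality constraint. Moreover, $\|A\|\le1$ and $\|c\|\le1$.
2. Before round 1, the algorithm receives $A,c,b_0,D,\nu,T$, a point $\bar x$ with $\phi(\bar x)\le\min\phi+1$, and a point $x_0\in K$ within $\delta$ of $\mathcal X_0$.
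3. It also receives $L\ge\ln(3\nu T)$ such that, for all $t$ and $x\in K$, the inequality $g_t(x)\le e^{-L}D$ implies $\operatorname{dist}(x,\mathcal X_t)\le\delta$.

Given any bound on the multipliers, the unit bounds in Assumption 1 are a choice of scale. Assumption 2 is an offline initialization. A finite $L$ always exists, by compactness and Lemma 1 below. It is a logarithmic condition number: an error bound $\operatorname{dist}(x,\mathcal X_t)/D\le\Gamma(g_t(x)/D)^{\gamma}$ with $\Gamma\ge1\ge\gamma>0$ gives $L=\gamma^{-1}\ln(3\nu\Gamma T)$. The increments of $b_t$ are unrestricted.

### C. Newton steps and gradient steps

**Lemma 1.** The function $g_t$ is $3$-Lipschitz and vanishes on $\mathcal X_t$. For $x\in K$,
$$
g_t(x)\ge[c^\top x-p_t]^++\|Ax-b_t\|,\qquad|g_t(x)-g_{t-1}(x)|\le3d_t.
$$

*Proof.* The first sentence is immediate. The multiplier gives $c^\top x-p_t\ge-\|Ax-b_t\|$ on $K$, which implies the first inequality. There are points of $\mathcal X_t$ and $\mathcal X_{t-1}$ at distance at most $d_t$. Hence $|p_t-p_{t-1}|\le d_t$ and $\|b_t-b_{t-1}\|\le d_t$. ∎

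We use the standard path-following theorem [15], [16, Ch. 5] in the following form. Let $\Phi$ be a $\vartheta$-barrier on a bounded domain, and suppose a point with $\Phi\le\min\Phi+2$ is given. For $0<\epsilon<1/2$, a linear objective can be minimized to within $\epsilon$ times its range in $O(\sqrt\vartheta\ln(\vartheta/\epsilon))$ Newton steps.

**Lemma 2.** Given $b_t$, a point of $K$ within $\delta$ of $\mathcal X_t$ can be computed in $O(\sqrt\nu L)$ Newton steps.

*Proof.* On $\{(x,\xi):x\in\operatorname{int}K,\ \|Ax-b_t\|<\xi<3D\}$, use the $(\nu+3)$-barrier
$$
\Phi(x,\xi)=\phi(x)-\ln\big[(\xi^2-\|Ax-b_t\|^2)(3D-\xi)\big].
$$
The bracket is at most $4D^3$ everywhere and at least $3D^3$ at $(\bar x,2D)$, so this is an admissible starting point. The objective $c^\top x+2\xi$ has infimum $p_t$ and range at most $7D$. Taking $\epsilon=e^{-L}/7$ gives $g_t(x)\le e^{-L}D$, and Assumption 3 applies. ∎

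A *run* of $s$ steps, with data $b_t$, weight $w>0$ and starting point $z\in K$, applies the scheme of [9] to
$$
f(x)=w(c^\top x-p_t)+\tfrac12\|Ax-b_t\|^2.
$$
The gradient of $f$ does not involve the unknown $p_t$. Set $x^0=z^0=z$. For $i=1,\dots,s$, let $\lambda_i=2/(i+1)$ and
$$
y^i=(1-\lambda_i)x^{i-1}+\lambda_iz^{i-1},\quad
z^i=\Pi\big(z^{i-1}-\tfrac i2\nabla f(y^i)\big),\quad
x^i=(1-\lambda_i)x^{i-1}+\lambda_iz^i.
$$
The run returns the *candidate* $x^s\in K$ and the *state* $z^s\in K$.

**Lemma 3.** Let $\alpha=s(s+1)/4$. For every $u\in\mathcal X_t$,
$$
\alpha w\,g_t(x^s)\le2\alpha w^2+\tfrac12\|z-u\|^2-\tfrac12\|z^s-u\|^2.
$$

The proof is given in Appendix A.

## III. Algorithm

A solver has *latency* $\tau$ if, within $\tau$ rounds of receiving $b_t$, it returns a point of $K$ within $\delta$ of $\mathcal X_t$. We call that point an *anchor*. Suppose that $q\ge1$ projections per round are also available, and set
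$$
s=\lceil(q\tau)^{1/3}\rceil,\qquad k=\min\{\tau,\lceil2\ell s/q\rceil\},\qquad m=\lceil\tau/k\rceil.
$$
A *phase* consists of $k$ rounds, and a *block* consists of $m$ phases.

> **Algorithm 1: Anchored tracking**
>
> **Initialization:** $a=\hat x=x_0$.
>
> **For** each block:
>
> 1. Start the solver on the latest observed data. Set $z=a$ and $\rho=\delta$.
> 2. **For** each phase of the block:
>    - Freeze the latest observed vector $b$. Implement $\hat x$ throughout the phase.
>    - If $m\ge2$, perform $2\ell$ successive runs of $s$ steps on $b$ during the phase. Each starts at $z$ with weight $\rho/(4s^2)$. After each run, replace $z$ by the returned state and $\rho$ by $\max\{\rho,\|z-a\|\}$.
>    - At the end of the phase, replace $\hat x$ by the candidate of this phase that minimizes $c^\top x+2\|Ax-b\|$. If $m=1$, set $\hat x=a$ instead.
> 3. Replace $a$ by the solver's output.

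The schedule is feasible because $mk\ge\tau$, and because $2\ell s\le kq$ when $m\ge2$. It requires no knowledge of $V_T$.

The cube root arises as follows, ignoring logarithms and taking $q=1$. If the solution drifts by $d$ per round, the anchor is about $\tau d$ away from it. A phase that ends with a large error $\epsilon$ reduces the squared distance from the state to the solution by about $(k\epsilon)^2$. All $\tau/k$ phases of a block share one budget of order $(\tau d)^2$, so typically $\epsilon\lesssim d\sqrt{\tau/k}$. Freezing the data costs $kd$, and the two costs balance at $k=\tau^{1/3}$.

**Theorem 1.** Under Assumptions 1 and 2, Algorithm 1 implements only points of $K$ and satisfies
$$
\mathrm{Err}(T)\le230\,(kV_T+D),\qquad k\le1+4\ell\,(\tau/q^2)^{1/3}.
$$

*Proof.* The bound on $k$ follows from $s\le2(q\tau)^{1/3}$. For the analysis, complete the last block by setting $b_t=b_T$ for $t>T$.

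Fix a block. Let $R$ be $\delta$ plus the sum of $d_t$ over this block and the preceding one, if any. We first show that
$$
\sum_{\text{phases of the block}}g(\hat x)\le112R, \tag{2}
$$
where each term is the gap of the phase's output on that phase's frozen data.

The anchor is within $\delta$ of an optimal point for the data at the start of the preceding block, or for $b_0$ in the first block. Continue that point through the subsequent optimal sets, taking a nearest point each time. This gives a path from $a$ of length at most $R$. If $m=1$, Lemma 1 gives $g(a)\le3R$, which proves (2).

Now let $m\ge2$. The number of runs in the block is
$$
M=2\ell m\le4\ell\tau/k\le2q\tau/s\le2s^2.
$$
Place the origin at $a$. For run $j$, let $z_j$ be the returned state, $G_j\ge0$ the gap of the candidate, and $u_j$ the point of the path corresponding to the run's data. Its weight is $w_j=\rho_j/(4s^2)$, where $z_0=0$ and
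$$
\rho_j=\max\{\delta,\|z_0\|,\dots,\|z_{j-1}\|\}.
$$
Also, $\|u_1\|+\sum_j\|u_{j+1}-u_j\|\le R$. For $J\le M$, Lemma 3 and summation by parts give
$$
\alpha\sum_{j\le J}w_jG_j\le2\alpha\sum_{j\le J}w_j^2-\tfrac12\|z_J\|^2+z_J^\top u_J-\sum_{j<J}z_j^\top(u_{j+1}-u_j). \tag{3}
$$
Since $s^2/4\le\alpha\le s^2/2$ and $M\le2s^2$, this implies
$$
\frac1{16}\sum_{j\le J}\rho_jG_j+\frac12\|z_J\|^2\le\frac{\rho_J^2}8+R\|z_J\|+R\rho_J. \tag{4}
$$
Whenever $\|z_J\|>\rho_J$, inequality (4) gives $\|z_J\|\le16R/3$. As $\delta\le R$, it follows that $\rho_j\le6R$ for every $j$.

The nondecreasing sequence $\rho_j$ lies in $[\delta,D]$. Group the runs according to the interval $[\sigma,2\sigma)$, with $\sigma\in\{\delta,2\delta,4\delta,\dots\}$, that contains $\rho_j$. There are at most $\ell$ groups. Call a run *ordinary* if it is not the last of its group.

Let $J$ be the last ordinary run of a group. Both $\rho_J$ and $\|z_J\|$ are at most $\rho_{J+1}<2\sigma$. By (4), the gaps of the ordinary runs in this group sum to at most
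$$
\frac{16}\sigma\Big(\frac{\sigma^2}2+4R\sigma\Big)\le112R.
$$
The gaps of all ordinary runs therefore sum to at most $112\ell R$. Each phase contains at least $\ell$ ordinary runs and selects its best candidate. This proves (2).

It remains to account for the age of the data. If $k\ge T$, only $x_0$ is implemented, and Lemma 1 gives $\mathrm{Err}(T)\le3D+3kV_T$. Suppose that $k<T$. Each output is implemented for at most $k$ rounds, all within $2k$ rounds of its frozen data. By Lemma 1, passing from frozen to current data costs at most $6kV_T$ in total. The initial point contributes a further $3k\delta\le3D$.

The values of $R$ sum over the blocks to at most $2V_T+\delta\lceil T/(mk)\rceil$. Consequently,
$$
\mathrm{Err}(T)\le6kV_T+3D+112k\big(2V_T+\delta\lceil T/(mk)\rceil\big)\le230kV_T+227D.\qquad∎
$$

**Corollary 1.** Under Assumptions 1–3, using $q_N\ge1$ Newton steps and $q$ projections per round gives
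$$
\mathrm{Err}(T)=O\bigg(D+V_T+L^{4/3}\Big(\frac{\sqrt\nu}{q_Nq^2}\Big)^{1/3}V_T\bigg),
$$
with an absolute constant. One step of each kind gives $O(\nu^{1/6}L^{4/3}V_T+D)$. One Newton step and $\lceil\nu^{1/4}L^2\rceil$ projections give $O(V_T+D)$.

*Proof.* Lemma 2 gives $\tau=\lceil C\sqrt\nu L/q_N\rceil$ for an absolute $C$. If $\tau=1$, then $k=1$. Otherwise $\tau\le2C\sqrt\nu L/q_N$. Apply Theorem 1 with $\ell=O(L)$. ∎

A Newton step can also be spread over several rounds. For a dense linear program with $N$ variables and at most $N$ equations, a solve costs $O(N^{7/2}L)$ operations and a gradient step costs $O(N^2)$. Taking $\tau=N$ and $q=\lceil\ell^{3/2}\sqrt N\rceil$ gives $k\le5$. An error of $O(V_T+D)$ then costs $O(N^{5/2}L^{3/2})$ operations per round, compared with $O(N^3)$ for one classical factorization.

The data $A$ and $c$ may vary as well, provided the assumptions hold in each round. Freeze them together with $b_t$, and replace $d_t$ by $\max\{d_t,\frac13\sup_K|g_t-g_{t-1}|\}$. The proof of Theorem 1 is unchanged.

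## IV. Lower Bounds

An algorithm now accesses $K$ only through at most $q\ge2$ barrier or projection calls per round, in total. It may randomize, query anywhere, and perform unlimited other computation. Barrier calls may return derivatives of all orders.

Let $\mathcal P(\nu,D,V)$ be the class of instances, in any dimension, that satisfy Assumptions 1 and 2, $V_T\le V$, and
$$
\operatorname{dist}(x,\mathcal X_t)\le\nu^2g_t(x)\qquad\text{for all }t\text{ and }x\in K. \tag{5}
$$
These instances are well conditioned: Assumption 3 holds with $L=\ln(3\nu^2T)$.

In our construction, one change of the data forces every solution to be large along a long hidden chain. Later changes each test a different short segment of that chain. The solutions barely move, but the algorithm has to discover each segment.

### A. Construction

Fix integers $h\ge3$ and $E\ge1$, and let $n=2h^3$. Take $E$ disjoint copies of the directed graph with *ports* $\pi_0,\dots,\pi_{h^2}$, *relays* $v_1,\dots,v_n$, and arcs
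$$
\pi_0\to v_1\to\dots\to v_n,\qquad\pi_j\to v_{n-jh}\quad(1\le j\le h^2).
$$
Let $Z$ be the total number of nodes and $\mathcal E$ the set of arcs.

A vector $y\in\mathbb R^{3U}$ has $U$ port coordinates and $U$ pairs $(y^{\rm in},y^{\rm out})$, where $U$ is chosen in Lemma 7. Assign the ports to port coordinates and the relays to pairs by independent, uniformly random injections. We call these assignments *labels*. The *tail* coordinate of an arc is the port or out-coordinate of its source. Its *head* coordinate is the in-coordinate of its target.

Fix a smooth, convex, nondecreasing function $\theta$ with $\theta(u)=0$ for $u\le1$ and $\theta(u)=u-2$ for $u\ge3$. Define
$$
\omega(u)=\mu\big(u-\ln(1+u)\big)+\frac{u^2}n,\qquad
\psi(u,u')=\ln\frac{u'+3}{u'+3-\theta(u)},
$$
$$
F(y)=\sum_i\omega(y_i)+\sum_{\mathcal E}\psi(y_{\rm tail},y_{\rm head}).
$$
The domain of $F$ is the open convex set on which every $y_i>-1$ and every $y_{\rm head}+3>\theta(y_{\rm tail})$. Set
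$$
\Delta=C_0n^2,\qquad K=\{F\le\Delta\},\qquad\phi=-64\Delta\ln(\Delta-F).
$$
The absolute constants $\mu\ge1$ and $C_0\in\mathbb N$ are fixed in Appendix B and Lemma 5, respectively.

All terms of $F$ are nonnegative, and an arc's term vanishes when its tail is at most $1$. Every $y\in K$ satisfies
$$
\|y\|^2\le n\Delta,\qquad y_{\rm head}>y_{\rm tail}-5\quad\text{on every arc}. \tag{6}
$$

**Lemma 4.** The set $K$ is compact and convex, and $\phi$ is a $64\Delta$-barrier minimized at $0$. This remains true when $\mathcal E$ is replaced by any subset.

The proof is given in Appendix B.

The decision variable $x$ is obtained from $y$ by dividing all port coordinates by $\sqrt h$. Distances and projections refer to $x$, so $K$ has diameter at most $D_0=2\sqrt{n\Delta}$. Let $c=0$. Let $Ax$ list all port coordinates of $x$ and all $U$ differences $(y^{\rm out}-y^{\rm in})/\sqrt2$. The matrix $A$ has orthonormal rows and does not depend on the labels.

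Set $b_0=0$ and $x_0=\bar x=0$. Time is divided into $E$ *episodes*, one for each copy of the graph. Each episode has $h^2$ *stages* of $r$ rounds. In stage $j$, the equation $Ax=b_t$ requires
$$
y(\pi_0)=8n,\qquad y(\pi_j)=n
$$
for the current copy. It also requires all other port coordinates and all differences to be zero.

**Lemma 5.** For sufficiently large $C_0$, every problem is feasible, (5) holds whenever $\nu\ge64\Delta$, and $V_T\le3ED_0$.

*Proof.* Let $\bar y$ have the prescribed ports, the value $8n$ on both coordinates of each current relay, and zeros elsewhere. Consider any $y$ with $\|y-\bar y\|\le1/2$.

Each of the $2n+2$ coordinates in the support of $\bar y$ contributes at most $(9\mu+81)n$ to $\sum_i\omega(y_i)$. The others contribute at most $(\mu+1)/4$ in total. Only $n+1$ arcs have a tail above $1$. Each has $y_{\rm head}+3-\theta(y_{\rm tail})\ge4$ and contributes at most $\ln(9n+3)$. Hence $F(y)\le\Delta/2$ for a suitable $C_0$. For $t=0$, the same holds with $\bar y=0$.

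Thus $K$ contains a ball of radius $\varrho=1/(2\sqrt h)$ around a point $x^\circ\in\mathcal X_t$. Given $x\in K$ with $e=Ax-b_t\ne0$, put $x'=x^\circ-\varrho A^\top e/\|e\|$. Then $(\varrho x+\|e\|x')/(\varrho+\|e\|)$ belongs to $\mathcal X_t$, so
$$
\operatorname{dist}(x,\mathcal X_t)\le\frac{\operatorname{diam}K}{\varrho}\|e\|. \tag{7}
$$
Since $D_0/\varrho\le4\Delta$, this proves (5).

Next, take a feasible $y$ for one stage and change its ports to those of another stage of the same episode. This moves $x$ by $\sqrt2\,n/\sqrt h$. By (6), all current relay coordinates exceed $3n$, so $F$ increases by at most $\ln(3/2)<1$. A convex combination with weight $2/\Delta$ on the new $\bar y$ restores $F\le\Delta$. A change of stage therefore has $d_t\le\sqrt2\,n/\sqrt h+2D_0/\Delta$.

The start of an episode has $d_t\le D_0$. Each episode thus contributes at most $D_0+n^{3/2}+2h^2D_0/\Delta\le3D_0$. ∎

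### B. Information revealed by a call

Let $B=2n\Delta+Z$. For a point $w$, let $S(w)$ index its $B$ largest port coordinates and its $B$ largest out-coordinates, with ties broken by index.

**Lemma 6.** Deleting arcs whose tails lie outside $S(w)$ changes neither oracle's answer at $w$. Moreover, every tail outside $S(w)$ has $y$-value below $1$ at $\Pi(w)$.

*Proof.* Consider a barrier call, and write $w$ in $y$-coordinates. If some $y_i\le-1$ or $\sum_i\omega(y_i)\ge\Delta$, the point is outside the interior for every arc set. Otherwise at most $n\Delta<B$ coordinates are at least $1$. All tails outside $S(w)$ are then below $1$, and their terms vanish in a neighborhood of $w$.

Now let $x=\Pi(w)$, and let $i\notin S(w)$ be a tail. At least $B-Z>n\Delta$ coordinates $i'\in S(w)$ have the same type as $i$ and are assigned to no node. They satisfy $w_{i'}\ge w_i$.

Suppose that $x_i>x_{i'}$ for one of them. Exchanging these two entries does not increase the distance to $w$. It does not increase $F$ either, because $\psi$ is nondecreasing in its tail and $i$ is not a head. This contradicts the uniqueness of the projection. Hence $x_{i'}\ge x_i$ for all such $i'$, and (6) forces $y_i<1$.

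Deleting these arcs therefore leaves $K$ unchanged near $x$. So $x$ is a local minimizer of the distance to $w$ on the new convex set, and hence is still the projection. ∎

We may assume that exactly $q$ calls are made per round. A port becomes *exposed* when a vector $b_t$ prescribing a nonzero value for it is first observed. After each call, the successors of all previously exposed nodes become exposed. This schedule does not depend on the labels.

**Lemma 7.** Let $U=Z+2(q+1)TZB$. With probability at least $1/2$, for every queried or implemented point $w$, the set $S(w)$ contains no coordinate of a node that is unexposed at that time.

*Proof.* Fix the algorithm's random seed. Consider a modified execution in which each call is answered using only the arcs that leave exposed nodes. If the algorithm is undefined on the resulting answers, extend it by any fixed rule.

Every point chosen in this execution is a function of the labels of the nodes exposed so far. Conditionally on those labels, the label of an unexposed node is uniform over at least $U-Z$ possibilities. It falls in $S(w)$ with probability at most $B/(U-Z)$. A union bound over $Z$ nodes and $(q+1)T$ points proves the claim for the modified execution. On this event, Lemma 6 and induction show that the actual and modified executions coincide. ∎

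### C. Minimax rates

**Theorem 2.** Let $q\ge2$, $D\le V\le TD$, $L=\ln(3\nu^2T)$, and
$$
\kappa=1+\frac1q\min\Big\{\nu^{1/6},\ \Big(\frac{qTD}V\Big)^{1/3}\Big\}.
$$
For every randomized algorithm with $q$ calls per round, some fixed instance in $\mathcal P(\nu,D,V)$ has
$$
\mathbb E\,\mathrm{Vio}(T)=\Omega(\kappa V).
$$
Its dimension is polynomial in $\nu$, $q$ and $T$. Conversely, a deterministic algorithm achieves $\mathrm{Err}(T)=O(L^{4/3}\kappa V)$ on the whole class. Both constants are absolute.

*Proof.* *Lower bound.* First take $K=[-D/2,D/2]$ with the $1$-barrier $-\ln(D^2/4-x^2)$. Let $A=1$, $c=0$, $b_0=0$, and let $b_t=\pm V/(2T)$ with independent fair signs. Every algorithm has expected violation at least $V/2$.

Now let $c_1=(256C_0)^{-1/6}$ and
$$
r=\Big\lfloor\frac1q\min\{c_1\nu^{1/6},(qTD/V)^{1/3}\}\Big\rfloor.
$$
If $r<2$, the preceding example suffices. Otherwise use the construction with $h=qr$ and $E=\lceil T/(h^2r)\rceil$, truncated at round $T$. Then $64\Delta\le\nu$. Also $h^2r\le TD/V\le T$, so $V/D\le E\le2T/(h^2r)$.

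Assume the event of Lemma 7, and consider a decision $x_t$ in stage $j$. The relay $v=v_{n-(j-1)h-1}$ of the current copy is unexposed, for three reasons:

- It is $h$ arcs from $\pi_j$, and fewer than $h$ calls have been made in this stage.
- It is more than $h^3$ arcs from $\pi_0$, and fewer than $h^3$ calls have been made in this episode.
- It cannot be reached from $\pi_1,\dots,\pi_{j-1}$.

Its out-coordinate is a tail, so Lemma 6 gives $y^{\rm out}(v)<1$ at $\Pi(x_t)$.

Let $e=A\Pi(x_t)-b_t$. Denote by $e_0$ its entry for $\pi_j$, and by $e_1,\dots,e_h$ its entries for the relays on the path from $\pi_j$ to $v$. Summing (6) along this path gives
$$
n-5h-1\le\sqrt h\,|e_0|+\sqrt2\sum_{i=1}^h|e_i|\le\sqrt{3h}\,\|e\|.
$$
The left side is at least $n/2$. Hence, in every round,
$$
\operatorname{dist}(x_t,K)+\|Ax_t-b_t\|\ge\|e\|\ge\frac n{4\sqrt h}.
$$

Dilate the instance by $\lambda=V/(3ED_0)$. This preserves the barrier parameter, condition (5) and the preceding argument. By Lemma 5, $V_T\le V$, and the diameter is at most $V/(3E)\le D$. The expected violation is at least
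$$
\frac{T\lambda n}{8\sqrt h}\ge\frac{nh^{3/2}}{48D_0}\,rV=\Omega(rV).
$$
Averaging over the labels, or over the signs in the first example, yields a fixed instance.

*Upper bound.* Corollary 1, with $\lfloor q/2\rfloor$ calls of each kind, gives $O(L^{4/3}(1+\nu^{1/6}/q)V)$.

For the other term of the minimum, use no solver. Take phases of $k=\lceil(TD/(q^2V))^{1/3}\rceil$ rounds. In each phase, perform one run of $s=qk$ steps with weight $w=kV/T$, and implement its candidate in the next phase. Start the state at $x_0$ and never reset it.

At most $T/k$ candidates are implemented. Apply (3) with the origin at $x_0$, using $\|z_j\|\le D$ and a comparator path of length at most $\delta+V\le2V$. This gives
$$
k\sum_jG_j\le2wT+\frac{16DV}{q^2kw}\le18kV.
$$
As in Theorem 1, the age of the data and the initial point add at most $6kV+3D$. The total is at most $27kV$. Choose the better of the two algorithms. ∎

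**Theorem 3.** Suppose that only barrier calls are allowed and that $D\le V\le TD/\nu$. On $\mathcal P(\nu,D,V)$, every randomized algorithm has worst-case expected violation $\Omega((1+\sqrt\nu/q)V)$. A deterministic algorithm achieves $\mathrm{Err}(T)=O((1+\sqrt\nu L/q)V)$.

*Proof.* For the upper bound, run Algorithm 1 with $k=\tau$ and $m=1$. It makes no projections, and the proof of Theorem 1 gives $230(\tau V+D)$.

For the lower bound, let $h=\lfloor c_1\nu^{1/6}\rfloor$ and $r=\lfloor h^3/q\rfloor$. If $h<3$ or $r=0$, the interval example suffices. Otherwise keep $F$ and $\phi$, and use $E=\lceil T/r\rceil\le2T/r$ episodes of $r$ rounds. In each episode, prescribe $y(\pi_0)=8n$ and set all other ports and all differences to zero.

Use new Euclidean coordinates: $\sqrt n\,y$ for each port, and $\big(y^{\rm out},\,n(y^{\rm out}-y^{\rm in})\big)$ for each pair. Let $A$ select the port and difference coordinates. The diameter is at most $2nD_0$. As in Lemma 5, $K$ contains a ball around a feasible point, now of radius $1/4$. Thus (7) gives (5), because $8nD_0\le\nu^2$. Every feasible point has norm at most $(64n^3+n\Delta)^{1/2}\le D_0$, so $V_T\le2ED_0$.

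The barrier part of Lemma 6 is unchanged, so Lemma 7 still holds. Assume its event. Let $w$ be a decision, let $x=\Pi(w)$, and suppose that the violation in this round is below $n^{3/2}/2$. Then both $\|w-x\|$ and $\|Ax-b_t\|$ are below $n^{3/2}/2$.

At $x$, it follows that $y(\pi_0)>8n-n/2$ and that $\sum_{i=1}^n|y^{\rm out}(v_i)-y^{\rm in}(v_i)|<n/2$. By (6), every current relay has $y^{\rm out}>2n$. Let $\beta$ be the $B$-th largest out-coordinate of $w$.

- If $\beta\ge2$, then (6) gives $\|w-x\|^2\ge B-n\Delta\ge n^3$.
- If $\beta<2$, the last $n/2$ relays, being unexposed, have out-coordinates below $2$ in $w$. Then $\|w-x\|^2\ge(n/2)(2n-2)^2\ge n^3$.

Both cases are contradictions, so every round has violation at least $n^{3/2}/2$. Dilate by $V/(2ED_0)$. Then $V_T\le V$, and the diameter is at most $nV/E\le n^2V/T\le D$. The expected violation is $\Omega(rV)=\Omega(\sqrt\nu\,V/q)$. ∎

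## V. Conclusion

For slowly drifting conic programs and a constant number of steps per round, the optimal tracking error is $\nu^{1/6}V_T$ up to logarithmic factors. Without projections it is $\nu^{1/2}V_T$. An $O(V_T+1)$ guarantee of the kind sought in [1] is attainable with no threshold on the increments, using one Newton step and about $\nu^{1/4}$ gradient steps per round.

The lower bounds concern algorithms that access $K$ through oracles. They do not exclude better rates for a particular explicit cone. It remains open whether the logarithmic gap can be closed, and whether the trade-off $q_Nq^2\approx\sqrt\nu$ of Corollary 1 is optimal when the two budgets differ.

## Appendix

### A. Proof of Lemma 3

Let $\alpha_i=i(i+1)/4$. Then $\alpha_i\lambda_i=i/2$, $\alpha_i(1-\lambda_i)=\alpha_{i-1}$, and $\alpha_i\lambda_i^2\le1$. Let $l_i\le f$ be the linearization of $f$ at $y^i$. The function $f$ is $1$-smooth, and $x^i-y^i=\lambda_i(z^i-z^{i-1})$. Hence
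$$
\alpha_if(x^i)\le\alpha_{i-1}f(x^{i-1})+\tfrac i2l_i(z^i)+\tfrac12\|z^i-z^{i-1}\|^2.
$$
The point $z^i$ minimizes the $1$-strongly convex function $\frac i2l_i+\frac12\|\cdot-z^{i-1}\|^2$ over $K$, and $l_i(u)\le f(u)=0$. The last two terms above are therefore at most
$$
\tfrac12\|z^{i-1}-u\|^2-\tfrac12\|z^i-u\|^2.
$$
Summing over $i$ gives $\alpha f(x^s)\le\frac12\|z-u\|^2-\frac12\|z^s-u\|^2$. Finally,
$$
f(x)-w\,g_t(x)+2w^2=\tfrac12\big(\|Ax-b_t\|-2w\big)^2\ge0.\qquad∎
$$

### B. Proof of Lemma 4

Fix $y$ in the domain of $F$ and a direction $\zeta$. Primes denote derivatives along $\zeta$ at $y$. Put $\eta^2=\sum_i\zeta_i^2/(1+y_i)^2$.

Near $y$, write $F=Q+P$ as follows. The function $Q$ consists of all terms $\omega(y_i)$ and, for each arc whose tail exceeds $3$, the term $-\ln(y_{\rm head}+5-y_{\rm tail})$. It is a convex quadratic plus negative logarithms of affine functions with weights at least $1$. Thus
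$$
|Q'''|\le2(Q'')^{3/2},\qquad Q''\ge\mu\eta^2.
$$

The remainder $P$ contains $\ln(y_{\rm head}+3)$ for each arc whose tail exceeds $3$, and the whole term $\psi$ for each other arc. For the latter arcs, $1+y_{\rm tail}\le4$ and
$$
y_{\rm head}+3-\theta(y_{\rm tail})\ge y_{\rm head}+2\ge1.
$$
The first three derivatives of $\theta$ are bounded. For either kind of arc, the derivative of order $j\in\{2,3\}$ of its term in $P$ is therefore bounded in absolute value by an absolute constant times
$$
\Big(\frac{|\zeta_{\rm tail}|}{1+y_{\rm tail}}+\frac{|\zeta_{\rm head}|}{1+y_{\rm head}}\Big)^j.
$$
Every coordinate belongs to at most two arcs. So $|P''|\le C_1\eta^2$ and $|P'''|\le C_1\eta^3$, where $C_1$ depends only on $\theta$. Choose $\mu=\max\{1,2C_1\}$. Then $F''\ge Q''/2$, and
$$
|F'''|\le3(Q'')^{3/2}\le10(F'')^{3/2}.
$$

Thus $F$ has a positive definite Hessian. It is coercive, tends to infinity at the boundary of its domain, and satisfies $F\ge F(0)=0$. It follows that $K$ is compact and convex, with interior $\{F<\Delta\}$. The function $\phi$ is minimized at $0$ and tends to infinity at the boundary of $K$.

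It remains to carry out the classical passage to a sublevel-set barrier (cf. [16, Ch. 5]). Let $\phi_0=-\Delta\ln\sigma$, where $\sigma=\Delta-F\in(0,\Delta]$. Put
$$
a=\sqrt{\Delta F''/\sigma},\qquad b=\sqrt\Delta\,|F'|/\sigma.
$$
Then $\phi_0''=a^2+b^2$ and $(\phi_0')^2=\Delta b^2\le\Delta\phi_0''$. Moreover,
$$
|\phi_0'''|\le10\sqrt{\frac\sigma\Delta}\,a^3+\frac{3a^2b+2b^3}{\sqrt\Delta}\le15(\phi_0'')^{3/2}.
$$
Hence $\phi=64\phi_0$ satisfies $|\phi'''|\le2(\phi'')^{3/2}$ and $(\phi')^2\le64\Delta\phi''$. The argument applies verbatim to any subset of the arcs. ∎
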